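# The Twice-the-Rank Rule Holds for All Clutter Powers Exactly at Low Sample Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard rule of space-time adaptive processing says that $n$ training samples of rank-$r$ clutter in white noise preserve a fraction $1-r/n$ of the optimal SINR, so that $2r$ samples cost 3 dB. The rule is derived for very strong clutter. This paper asks whether strong clutter is the worst case. When $r$, $n$ and the dimension $p$ grow proportionally, the shrinkage oracle of Robinson, Malinas and Hero is shown to obey the rule for every clutter spectrum if $n<p$ (Theorem 1). If $n>p$, then at every rank some spectrum makes all shrinkage estimators violate it, and the SINR deficit can be nearly twice as large as predicted (Theorem 2). The proofs rest on finite-sample inequalities for spiked Wishart matrices that require no eigenvalue gap (Theorem 3). These also show that, when $n\le p/3$, the eigencanceler obeys the rule with no approximation or limit (Theorem 4).

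## I. Introduction

Training data for adaptive radar are budgeted by two rules. With $n$ samples in dimension $p$, sample matrix inversion keeps about a fraction $1-p/n$ of the optimal signal-to-interference-plus-noise ratio (SINR) [1]. If the disturbance is white noise plus clutter of rank $r$, subspace methods keep about $1-r/n$ [2]–[4]. The first rule holds for every covariance. The second assumes that all clutter eigenvalues lie far above the noise.

Real clutter spectra taper into the noise floor, so a designer who uses the second rule presumes that strong clutter is the worst case. This is not evident. Weak clutter does less harm, but it is harder to learn, and part of the attainable SINR lies inside its subspace.

Robinson, Malinas and Hero [5] showed that, for a random steering vector, the asymptotically best shrinkage estimator is the *shrinkage oracle*. This makes the question precise: **how small can the oracle's normalized SINR be if only the clutter rank is specified?**

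To our knowledge this question has not been studied. The spiked analyses [5], [6] keep $r$ fixed, and the loss then vanishes for a random steering vector. The sequel [7] treats general spectra but leaves the limit as an implicit integral. The minimax bounds of [8] keep $p$ fixed. In principal component analysis, the finite-sample bounds of [9] contain unspecified constants, and the expansions of [10] need a separated block of bounded size.

We find that the answer changes at $n=p$:

- In Theorem 1, we prove the rule for the oracle, for all spectra, when $n<p$, and we bound its failure when $n>p$.
- In Theorem 2, we show that the constants are sharp. In particular, the rule fails at every rank when $n>p$.
- In Theorem 3, we give finite-sample bounds on clutter leakage and on the noise-power estimate.
- In Theorem 4, we prove the rule for the eigencanceler whenever $r<n\le p/3$.

Section II gives the model and the random matrix facts we use. Section III treats the oracle, Section IV treats finite samples, and Section V evaluates the bounds. Section VI concludes.

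## II. Background

A prime denotes conjugate transpose. The $p\times n$ training matrix $X$ has independent $\mathcal{CN}(0,R)$ columns, where
$$R=I+\sum_{j=1}^r\ell_jv_jv_j',\qquad \ell_j\ge0,\quad 1\le r<\min(n,p),$$
and the $v_j$ are orthonormal. Zero powers are allowed, so $r$ need only bound the rank. The sample covariance $S=XX'/n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $u_i$.

As in [5], the steering vector $s$ is uniform on the unit sphere and independent of $X$. The normalized SINR (NSINR) of an estimator $\hat R$ is
$$\eta(s,\hat R,R)=\frac{(s'\hat R^{-1}s)^2}{(s'R^{-1}s)(s'\hat R^{-1}R\hat R^{-1}s)}.$$
A *shrinkage estimator* has the eigenvectors of $S$ and eigenvalues bounded away from $0$ and $\infty$, and it does not depend on $s$. The *oracle* $R^*$ is the one with eigenvalues $d_i^*=u_i'Ru_i$.

Our asymptotic results assume the following.

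- **[Asy$(\gamma,\alpha)$]** As $n\to\infty$, $p/n\to\gamma\in(0,1)\cup(1,\infty)$ and $r/n\to\alpha\in(0,\min(1,\gamma))$. The spectral distribution of $R$ converges to $H$, and $\|R\|\le M$ for an arbitrary constant $M$.

The possible limits $H$ are the compactly supported laws on $[1,\infty)$ with $H(\{1\})\ge1-\alpha/\gamma$. We call them *admissible*, and write
$$\mu=\gamma H,\qquad\beta=\gamma-\alpha,\qquad J_0=\int t^{-1}d\mu(t),\qquad h=J_0-\beta\in(0,\alpha].$$
We use three known facts.

**(F1)** [5, Lemma 1 and Appendices B, D] For shrinkage estimators, including the oracle, $\eta-\tilde\eta\to0$ almost surely, where
$$\tilde\eta=\frac{(\operatorname{tr}\hat R^{-1})^2}{\operatorname{tr}(R^{-1})\operatorname{tr}(\hat R^{-2}R)}.$$
The oracle maximizes $\tilde\eta$, with value $\sum_i(1/d_i^*)/\operatorname{tr}R^{-1}$.

**(F2)** [11]–[13] Almost surely, the spectral distribution of $S$ converges to a law $F$, and the nonzero eigenvalues eventually lie in a fixed compact subset of $(0,\infty)$. On $(0,\infty)$ the measure $\gamma F$ has a continuous density $f$ of mass $\min(1,\gamma)$. The function
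$$g(z)=\frac{(1-\gamma)_+}{z}+\int\frac{f(t)}{z-t}\,dt$$
extends continuously from the upper half-plane to $(0,\infty)$, where $\operatorname{Im}g=-\pi f$. In the upper half-plane, and hence at real points with $f>0$, $w=1/g$ satisfies
$$z=w+w\int\frac{t}{w-t}\,d\mu(t).\tag{1}$$

**(F3)** [14] Almost surely, $n^{-1}\operatorname{tr}R(z-S)^{-1}\to1-w/z$, and the measure with mass $d_i^*/p$ at $\lambda_i$ converges weakly to $\delta\,dF$. Here $1/\delta(\lambda)=\lambda|g(\lambda)|^2$ for $\lambda>0$, and $1/\delta(0)=(\gamma-1)|g(0)|$ if $\gamma>1$.

## III. Worst-Case NSINR of the Shrinkage Oracle

**Definition 1.** The *limiting oracle NSINR* is $\eta_\infty=J/J_0$, where $J=\gamma\int\delta^{-1}dF$.

The next lemma justifies the name. Part (i) is essentially [7, Proposition 4]. Quantitative forms of (iii) are known for regular spectra [15].

**Lemma 1.** *Assume* [Asy$(\gamma,\alpha)$].

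*(i) The supremum of $\lim\eta(s,\varphi(S),R)$ over continuous $\varphi:[0,\infty)\to(0,\infty)$ is $\eta_\infty$.*

*(ii) Almost surely, $\liminf\eta(s,R^*,R)\ge\eta_\infty$.*

*(iii) If $\gamma<1$, then $\eta(s,R^*,R)\to\eta_\infty$ in probability.*

*Proof.* See Appendix A.

Under the hypotheses of [7], the data-driven Ledoit–Wolf estimator attains $\eta_\infty$. Our first step is to write $J$ as a local functional of $f$.

**Lemma 2.** *We have $J=\mathcal I(f)$, where*
$$\mathcal I(\phi)=\int_0^\infty\left[\frac{(1-\gamma)^2}{\lambda}\phi(\lambda)+\frac{4\pi^2}{3}\lambda\phi(\lambda)^3\right]d\lambda.$$
*In particular, for $\gamma<1$,*
$$\eta_\infty=1-\gamma+\frac{4\pi^2}{3J_0}\int\lambda f(\lambda)^3\,d\lambda.\tag{2}$$
*Moreover, every bounded $\phi\ge0$ with compact support in $(0,\infty)$ and mass $\kappa$ satisfies*
$$\mathcal I(\phi)\int\lambda\phi(\lambda)\,d\lambda\ \ge\ \kappa^2(\kappa+|1-\gamma|)^2.\tag{3}$$

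*Proof.* See Appendix B.

Equation (2) is the rule of [1] plus the exact gain from shrinkage. The functional $\mathcal I$ is a form of free Fisher information, and (3) is its Cramér–Rao inequality. These notions are due to Voiculescu [16] and, for rectangular matrices, to Benaych-Georges [17]. A similar cubic formula is known in additive matrix denoising [18].

Let $\chi=h/J_0\in(0,\alpha/\gamma]$ be the share of the optimal SINR that lies in the clutter subspace, and put
$$D=\frac{(1-\gamma)(\gamma-\alpha)}{1-\alpha}.$$

**Theorem 1.** *For every admissible $H$:*

*(i) If $\gamma>1$, then $\eta_\infty>1-\alpha$.*

*(ii) If $\gamma<1$, then $\eta_\infty\ge1-\alpha-D\chi$. Consequently*
$$1-\eta_\infty\le\alpha\min\left\{2-\frac\alpha\gamma,\ \frac{2}{1+\sqrt\alpha}\right\}.\tag{4}$$

*Proof.* See Appendix C.

**Theorem 2.** *Let $\epsilon>0$.*

*(i) If $\gamma>1$ and $0<\alpha<1$, some admissible $H$ has $\eta_\infty\le1-\alpha+\epsilon$.*

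*(ii) If $0<\alpha<\gamma<1$, some admissible $H$ has $\eta_\infty\le1-\alpha-(D-\epsilon)\chi$.*

*(iii) If $\rho=\alpha/\gamma\in(0,1)$ is fixed and $\gamma\to0$, then $\sup_H(1-\eta_\infty)/\alpha\to2-\rho$.*

*Proof.* See Appendix D.

Thus, at every rank,
$$\eta_\infty\ge1-\alpha\ \text{ for all admissible }H\quad\Longleftrightarrow\quad\gamma>1.$$
By (F1) and Lemma 1(iii), the failure for $\gamma<1$ affects every shrinkage estimator, even one whose eigenvalues are chosen with knowledge of $R$.

*Remark 1.* The number $\eta_\infty$ depends only on $\gamma$ and $H$. Theorems 1 and 2 therefore also apply to the non-Gaussian models of [14].

## IV. Performance Analysis at Finite Sample Size

In this section $n$, $p$ and $r$ are fixed, and the powers $\ell_j$ are unrestricted. Let
$$P=\sum_{i>r}u_iu_i',\qquad\hat\sigma^2=\frac1{p-r}\sum_{i>r}\lambda_i,\qquad L_j=\ell_j\,\mathbb E\|Pv_j\|^2.$$
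Here $\hat\sigma^2$ is Anderson's estimate of the noise power, and $L_j$ is the mean power that clutter mode $j$ leaks into the estimated noise subspace. We abbreviate
$$m=n-r,\qquad q=p-r,\qquad a_j=1/(1+\ell_j).$$

### A. Clutter Leakage and Noise Power

**Theorem 3.** *(i) If $n\le p$, then for every $j$,*
$$L_j\le\frac1{n-r}\left(p-r-\frac{(p-n)^2}{p+n\ell_j}\right)\le\frac{p-r}{n-r}.\tag{5}$$

*(ii) For all $n,p>r$,*
$$\mathbb E\left[\hat\sigma^2\Big(\operatorname{tr}R^{-1}+\frac{p-n}{n}\sum_{j\le r}\lambda_j^{-1}\Big)\right]\le\frac{mq}{n},\qquad\mathbb E\sum_{j\le r}\lambda_j^{-1}\le\frac nm\sum_{j\le r}a_j.\tag{6}$$

*Proof.* See Appendix E, which is independent of the other appendices.

*Remark 2.* Summing (5) gives $\mathbb E\operatorname{tr}(PR)\le\frac n{n-r}(p-r)$. So for $n\le p$, the reconstruction error of rank-$r$ principal component analysis in this model is at most $n/(n-r)$ times the optimum, whatever the eigenvalue gaps.

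The hypothesis $n\le p$ cannot be dropped. For $r=1$ and $\ell_1>\sqrt\gamma$, the overlap formula of [19] gives $L_1\to\gamma(1+\ell_1)/(\gamma+\ell_1)$, which exceeds $\gamma$ when $\gamma<1$.

### B. The Eigencanceler

The eigencanceler [2], [3] uses the weight vector $Ps$, and needs no knowledge of the clutter or noise powers. Its NSINR is
$$\eta_{\rm EC}=\frac{(s'Ps)^2}{(s'R^{-1}s)(s'PRPs)}.$$

**Theorem 4.** *If $r<n\le p/3$, then for all clutter powers*
$$\mathbb E[-\log\eta_{\rm EC}]\le\log\frac n{n-r},\qquad\text{and hence}\qquad\mathbb E\,\eta_{\rm EC}\ge1-\frac rn.$$
*For all $r<n<p$, the first bound holds with $\log\frac{p-1}{p-r-1}$ added to its right side.*

The classical strong-clutter approximation has mean $1-r/(n+1)$. A guarantee for all clutter powers thus costs at most one more sample.

*Proof.* Write
$$\frac1{\eta_{\rm EC}}=\frac{s'PRPs}{s'Ps}\cdot\frac{s'R^{-1}s}{s'Ps}.$$
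By homogeneity we may take $s\sim\mathcal{CN}(0,I)$. Given $X$, the two factors have means
$$\frac{\operatorname{tr}PR}{q}\qquad\text{and}\qquad\frac{\operatorname{tr}PR^{-1}}q+\frac{\operatorname{tr}(I-P)R^{-1}}{q-1}.$$
We have $\operatorname{tr}R^{-1}=q+\sum_ja_j$ and $\mathbb E\operatorname{tr}PR^{-1}=q-\sum_ja_jL_j$. Jensen's inequality, applied to each factor, gives
$$\exp\mathbb E[-\log\eta_{\rm EC}]\le\Big(1+\frac1q\sum_jL_j\Big)\Big(1+\frac1q\sum_jc_j\Big),\qquad c_j=a_j\frac{q+L_j}{q-1}.\tag{7}$$
The first bracket is at most $n/m$ by (5). Since $L_j\le\ell_j$, we have $c_j\le q/(q-1)$. This proves the claim for $n<p$.

Now let $p\ge3n$. The right side of (7) is at most $1+q^{-1}\sum_j(L_j+nc_j/m)$, so it suffices to show $L_j+nc_j/m\le q/m$. Because $(p-n)^2/(p+n\ell_j)\ge4n/(3+\ell_j)$, this follows from (5) once
$$\frac{q+L_j}{q-1}\le\frac{4(1+\ell_j)}{3+\ell_j}.$$
Here $q\ge2n+1\ge5$ and $L_j\le\min(\ell_j,q)$, so the left side is at most $(5+\min(\ell_j,5))/4$. For $\ell_j\le5$ it is enough that $\ell_j^2\le8\ell_j+1$, which holds. For $\ell_j>5$ the right side exceeds $3$. The bound on $\mathbb E\,\eta_{\rm EC}$ follows by Jensen's inequality. ∎

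## V. Numerical Examples

The following numbers are evaluations of the bounds, not simulations.

Take the dimensions $p=352$ and $r=42$ used in [5]. For every covariance of our form, Theorem 4 bounds the eigencanceler's mean loss by $3.02$ dB at $n=84$ and by $1.94$ dB at $n=117$. For $117<n<352$, the loss exceeds the rule's value by at most $0.56$ dB.

The violation for $n>p$ is modest at the 3 dB design point. By Theorem 1, $\alpha\le1/2.44$ gives $\eta_\infty\ge1/2$ for every $\gamma$ and $H$. It matters more when a small loss is required: by Theorem 2(iii), for $r\ll p\ll n$ the rule can understate the necessary sample size by a factor approaching two.

## VI. Conclusion

For optimal shrinkage, strong clutter is the worst case precisely when there are fewer samples than dimensions. In that regime the twice-the-rank rule is a guarantee over all clutter powers. It holds asymptotically for the oracle, and in finite samples for the eigencanceler when $n\le p/3$.

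We have not optimized the constant $1/3$, treated the oracle at $\gamma=1$, or found the exact worst spectrum at a fixed $\gamma<1$. Steering vectors that lie close to the clutter subspace also need a separate analysis.

## Appendix A: Proof of Lemma 1

By (F1)–(F3),
$$\eta(s,\varphi(S),R)\to\frac{\gamma\,(\int\varphi^{-1}dF)^2}{J_0\int\delta\varphi^{-2}dF}.$$
By Cauchy–Schwarz this is at most $\eta_\infty$. Since $1\le d_i^*\le M$, we have $1\le\delta\le M$ $F$-almost everywhere. Approximating $\delta$ in $L^2(F)$ by continuous $\varphi$ with values in $[1,M]$ proves (i). Part (ii) follows because the oracle maximizes $\tilde\eta$.

For (iii), let $z=x+i\epsilon$ and $G=(z-S)^{-1}$, and set
$$b_n(z)=n^{-1}\operatorname{tr}RGRG',\qquad c_n(z)=n^{-1}\operatorname{tr}SGRG'.$$
Gaussian integration by parts in the factor $S=XX'/n$ of $c_n$ gives
$$\mathbb E\big[c_n(1-n^{-1}\operatorname{tr}RG')\big]=\mathbb E\big[b_n(1+n^{-1}\operatorname{tr}SG)\big].$$
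All these variables are bounded. The two parentheses converge to $\bar w/\bar z$ and $z/w$. Also,
$$\epsilon c_n=-\operatorname{Im}(zn^{-1}\operatorname{tr}RG)\to\operatorname{Im}w-\epsilon.$$
Hence $\epsilon\,\mathbb Eb_n\to|w/z|^2(\operatorname{Im}w-\epsilon)$. Next,
$$\frac\epsilon\pi\int b_n(x+i\epsilon)\,dx=\frac1n\sum_{i,k}|u_i'Ru_k|^2\frac{4\epsilon^2}{(\lambda_i-\lambda_k)^2+4\epsilon^2}\ge\frac1n\sum_id_i^{*2}.$$

The function $\epsilon b_n/\pi$ is nonnegative and at most $M^2p/n$ times the Poisson integral of the spectral distribution of $S$. The means of these majorants converge in $L^1(dx)$ as $n\to\infty$. Their limits converge in $L^1(dx)$ to $M^2f$ as $\epsilon\to0$, since $\gamma<1$. We may therefore pass to both limits under the integral. Using $\operatorname{Im}w=\pi f|w|^2$ where $f>0$, we obtain
$$\limsup\mathbb E\,\frac1p\sum_id_i^{*2}\le\int\delta^2dF.$$
With (F3), this gives
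$$\limsup\mathbb E\,\frac1p\sum_i(d_i^*-\varphi(\lambda_i))^2\le\int(\delta-\varphi)^2dF$$
for the approximants $\varphi$ above. Thus $p^{-1}\sum_i1/d_i^*\to\int\delta^{-1}dF$ in probability, and (F1) gives (iii). ∎

## Appendix B: Proof of Lemma 2

Let $\phi\ge0$ be continuous with compact support in $(0,\infty)$, and let $c\ge0$. Suppose that $k(z)=c/z+\int\phi(t)(z-t)^{-1}dt$ has continuous boundary values on $(0,\infty)$. Since $\operatorname{Im}k=-\pi\phi$ there,
$$|k|^2\phi=-\frac1{3\pi}\operatorname{Im}k^3+\frac{4\pi^2}3\phi^3.$$
The function $zk(z)^3$ is $O(z^{-2})$ at infinity and has residue $-3c^2\int\phi/\lambda$ at zero. Integrating it around the support of $\phi$ gives $-\pi^{-1}\int\lambda\operatorname{Im}k^3=3c^2\int\phi/\lambda$. Therefore
$$\int\lambda|k|^2\phi=c^2\int\frac\phi\lambda+\frac{4\pi^2}3\int\lambda\phi^3.\tag{8}$$

Take $k=g$. If $\gamma<1$, then (8) says $J=\mathcal I(f)$. If $\gamma>1$, then $c=0$, and the atom of $F$ at zero supplies the term $(\gamma-1)^2\int f/\lambda$.

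For $\gamma<1$, expanding (1) at $z=0$ gives $zg=1-\gamma-zJ_0/(1-\gamma)+O(z^2)$. Thus $(1-\gamma)\int f/\lambda=J_0$, which proves (2).

For (3), put $b=|1-\gamma|$ and $\Psi(\lambda,t)=b^2/\lambda+4\pi^2\lambda t^2+\lambda$. Then $\mathcal I(\phi)+\int\lambda\phi$ is the integral of $\Psi$ over the region $0<t<\phi(\lambda)$, which has area $\kappa$. In the positive quadrant, the set $\{\Psi\le4x+2b\}$ is the region under
$$t=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda},\qquad\lambda_\pm=(\sqrt{x+b}\pm\sqrt x)^2.$$
Its area is $(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2/4=x$. Among regions of a given area, a sublevel set minimizes the integral of $\Psi$. Hence
$$\mathcal I(\phi)+\int\lambda\phi\ge\int_0^\kappa(4x+2b)\,dx=2\kappa(\kappa+b).$$
Replacing $\phi(\lambda)$ by $\phi(\lambda/\tau)/\tau$ changes the left side to $\mathcal I(\phi)/\tau+\tau\int\lambda\phi$. Minimizing over $\tau>0$ gives (3). ∎

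## Appendix C: Proof of Theorem 1

Cut the spectrum at a point above which $f$ has mass $\alpha$. Let $f_0$ and $f_1$ be the parts of $f$ below and above the cut. The cut need not lie in a spectral gap. Put
$$s_0=\int\lambda f_0,\qquad s_1=\int f_1/\lambda>0.$$
By (F2), $\hat\sigma^2\to s_0/\beta$ and $n^{-1}\sum_{j\le r}\lambda_j^{-1}\to s_1$ almost surely.

Divide both inequalities in (6) by $n$. The variable inside the first expectation is then at least $-1$, because $\hat\sigma^2\le\lambda_r$. Fatou's lemma gives
$$s_0\big(J_0+(\gamma-1)s_1\big)\le(1-\alpha)\beta^2,\qquad s_1\le\frac h{1-\alpha}.\tag{9}$$

The mass $\kappa=\min(1,\gamma)-\alpha$ of $f_0$ satisfies $\kappa(\kappa+|1-\gamma|)=(1-\alpha)\beta$. Since $f_0f_1=0$ almost everywhere, Lemma 2 gives
$$J=\mathcal I(f_0)+\mathcal I(f_1)\ge\frac{(1-\alpha)^2\beta^2}{s_0}+(1-\gamma)^2s_1.\tag{10}$$
Combining this with the first inequality of (9),
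$$J\ge(1-\alpha)J_0+(\gamma-1)\beta s_1.$$
For $\gamma>1$ the last term is positive, which proves (i). For $\gamma<1$ it is at least $-Dh$ by (9), which proves the first claim of (ii).

Finally, (4) follows from $\chi\le\alpha/\gamma$ and the two bounds
$$D\le\gamma-\alpha,\qquad\frac D\gamma=\frac{1+\alpha-\gamma-\alpha/\gamma}{1-\alpha}\le\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.\qquad∎$$

## Appendix D: Proof of Theorem 2

At a point with $f(\lambda)>0$, take imaginary parts in (1), and in (1) divided by $w$. This gives
$$\int\frac{t^2\,d\mu(t)}{|w-t|^2}=1,\qquad\frac1{\delta(\lambda)}=\frac\lambda{|w|^2}=\int\frac{t\,d\mu(t)}{|w-t|^2}.\tag{11}$$
In particular, $1\le\delta(\lambda)\le\max\operatorname{supp}\mu$.

For (i) and (ii), let $\mu$ have mass $\beta$ at $1$ and mass $\alpha/K$ at each of $T,2T,\dots,2^{K-1}T$. We fix $K$ and let $T\to\infty$, so that $h\asymp1/T$. Implied constants may depend on $K$, $\alpha$ and $\gamma$.

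By Cauchy interlacing, $\lambda_{r+1}$ is at most the largest eigenvalue of the noise block of $S$, and $\lambda_r$ is at least the smallest eigenvalue of the clutter block. By the limits of extreme Wishart eigenvalues [13], $\lambda=O(1)$ on the support of $f_0$ and $\lambda\asymp T$ on the support of $f_1$.

*Where $f_0>0$.* Here $|w|^2=\lambda\delta=O(T)$, so the clutter contributes $\alpha+o(1)$ to the first integral in (11). Thus $\beta/|w-1|^2\to1-\alpha$ uniformly, and $w=O(1)$. Expanding (11) now gives
$$\frac\beta{|w-1|^2}=1-\alpha-2h\operatorname{Re}w+O(T^{-2}),\qquad\frac1\delta=\frac\beta{|w-1|^2}+h+O(T^{-2}).$$
Equation (1) gives
$$\lambda=(1-\alpha)w+\beta+\frac\beta{w-1}+O(T^{-1})=\beta+(1-\alpha)(2\operatorname{Re}w-1)+O(T^{-1}).$$
Therefore
$$\frac1{\delta(\lambda)}=1-\alpha-h\,\frac{\lambda-\beta}{1-\alpha}+O(T^{-2}).\tag{12}$$

*Where $f_1>0$.* Here $|w|^2\ge\lambda\to\infty$, so the clutter contributes $1-o(1)$ to the first integral in (11). Since $\alpha<1$, this forces $|w|\ge cT$ for some $c>0$. Thus $g=O(1/T)$ and $1/\delta=O(1/T)$.

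*Proof of (i).* Letting $z\to0$ in (1) shows that $x=1/|g(0)|$ solves $\int t(t+x)^{-1}d\mu=1$. This implies $\beta/(1+x)\ge1-\alpha$, so $x$ is bounded, and then $x\to(\gamma-1)/(1-\alpha)$. Hence $1/\delta(0)\to1-\alpha$. With the estimates above, $J\to(1-\alpha)\beta$, while $J_0\to\beta$.

*Proof of (ii).* Again $J\to(1-\alpha)\beta$, so (10) gives $s_0\ge(1-\alpha)\beta-o(1)$. Integrating (12),
$$\int f_0/\delta\le(1-\alpha)\beta-Dh+o(h).\tag{13}$$
On the support of $f_1$, the function $g$ differs by $O(T^{-2})$ from
$$k(z)=\frac{1-\alpha}z+\int\frac{f_1(t)}{z-t}\,dt.$$
By (8) and (9),
$$\int f_1/\delta\le\Big[(1-\alpha)^2+\tfrac43\sup_\lambda(\pi\lambda f_1)^2\Big]\frac h{1-\alpha}+O(T^{-2}).\tag{14}$$

By (11), $\pi\lambda f=\int t\,(\operatorname{Im}w)\,|w-t|^{-2}d\mu$. We bound this integral in three parts.

- At most three clutter atoms lie in $[|w|/2,2|w|]$. Each contributes at most $(\alpha/K)\,t/|w-t|\le\sqrt{\alpha/K}$, by the first identity in (11).
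- Each other clutter atom contributes at most $(4\alpha/K)\min(t/|w|,|w|/t)$. These terms sum to at most $8\alpha/K$.
- The noise atom contributes $O(1/T)$.

Thus $\pi\lambda f_1\le11/\sqrt K+O(1/T)$. Adding (13) and (14),
$$J\le(1-\alpha)J_0-\Big(D-\frac{162}{(1-\alpha)K}\Big)h+o(h).$$
Choose $K$ large, then $T$ large, and divide by $J_0$.

*Proof of (iii).* The upper bound is in (4). For the lower bound, fix $H$ with masses $H_k$ at finitely many distinct points $t_k$, and let $\gamma\to0$. Where $f>0$, (11) forces $|w-t_k|^2=\gamma H_kt_k^2(1+O(\gamma))$ for some $k$. Equation (1) then gives $\lambda-t_k=2\operatorname{Re}(w-t_k)+O(\gamma)$. Hence
$$(\pi f)^2=\frac{(\operatorname{Im}w)^2}{|w|^4}=t_k^{-4}\Big[\gamma H_kt_k^2-\frac{(\lambda-t_k)^2}4\Big]+O(\gamma^{3/2}).$$
Integration yields $\frac{4\pi^2}3\int\lambda f^3\le\gamma^2\sum_kH_k^2/t_k+o(\gamma^2)$. By (2),
$$\liminf_{\gamma\to0}\frac{1-\eta_\infty}\gamma\ge1-\frac{\sum_kH_k^2/t_k}{\sum_kH_k/t_k}.$$
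Put mass $1-\rho$ at $1$ and mass $\rho/K$ at each of $K$ distinct points of $(1,1+1/K)$. As $K\to\infty$, the right side tends to $\rho(2-\rho)$. Dividing by $\rho$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

We may assume that all $\ell_j>0$. The general case follows by writing $X=R^{1/2}Z$ and passing to the limit, using dominated convergence and Fatou's lemma.

Put $V=[v_1,\dots,v_r]$, $A=\operatorname{diag}(a_j)$ and $\Theta=I-A$, so that $R^{-1}=I-V\Theta V'$. Let $\omega_i=n\lambda_i$ and $N=\min(n,p)$. The idea is to choose coordinates in which the leakage is exactly a truncated Gaussian.

*Step 1: A joint density.* Write $XX'=U\Omega U'$ with $\Omega=\operatorname{diag}(\omega_i)$, choosing the phases and the basis of the kernel uniformly at random. With respect to Lebesgue measure on $\omega_1>\dots>\omega_N>0$ and Haar measure on $U$, the density is proportional to
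$$e^{-\operatorname{tr}R^{-1}U\Omega U'}\prod_{i\le N}\omega_i^{|n-p|}\prod_{i<k\le N}(\omega_i-\omega_k)^2.$$

Split $U'V$ into its first $r$ rows $V_1$ and its last $q$ rows $V_2$. Under Haar measure, a $q\times r$ block has density proportional to $\det(I-V_2'V_2)^{p-q-r}$ on $\{V_2'V_2\prec I\}$ [20, Chapter 3]. Here the exponent is zero, so $Y=V_2\Theta^{1/2}$ is uniform on $\{Y'Y\prec\Theta\}$.

Consider the polar decomposition $V_1\Theta^{1/2}=O(\Theta-Y'Y)^{1/2}$. By left invariance, under Haar measure $O$ is a Haar unitary independent of $Y$. Define
$$B=O'\operatorname{diag}(\omega_1,\dots,\omega_r)\,O,$$
and let $y_i'$, for $r<i\le p$, be the rows of $Y$. Then
$$\operatorname{tr}R^{-1}U\Omega U'=\operatorname{tr}AB+\sum_{i>r}\omega_i+\sum_{i>r}y_i'(B-\omega_i)y_i.$$

By Weyl's integration formula, the squared Vandermonde factor of $\omega_1,\dots,\omega_r$ and the Haar measure of $O$ combine into Lebesgue measure on Hermitian $B$. Write $\omega=(\omega_{r+1},\dots,\omega_N)$, and recall that $\omega_i=0$ for $i>N$. The density of $(B,\omega,Y)$ is therefore proportional to
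$$e^{-\operatorname{tr}AB}(\det B)^{n-p}\prod_{i=r+1}^p\Big[\det(B-\omega_i)^2e^{-\omega_i-y_i'(B-\omega_i)y_i}\Big]\prod_{r<i\le N}\omega_i^{|n-p|}\prod_{r<i<k\le N}(\omega_i-\omega_k)^2\tag{15}$$
on the set where $B\succ\omega_{r+1}I$, $\omega_{r+1}>\dots>\omega_N>0$ and $Y'Y\prec\Theta$.

Put $G_i=(B-\omega_i)^{-1}\succeq B^{-1}$ and $\Gamma=\sum_{i=r+1}^pG_i$. Note that
$$\mathbb E(Y'Y)_{jj}=a_jL_j,\qquad\operatorname{tr}B^{-1}=n^{-1}\sum_{j\le r}\lambda_j^{-1}.$$

*Step 2: Two moment relations.* Given all other variables, $y_i$ is a $\mathcal{CN}(0,G_i)$ vector conditioned to lie in a centered Hermitian ellipsoid. After whitening and a unitary rotation, it is a standard Gaussian vector $\zeta$ conditioned on $\sum_k\tau_k|\zeta_k|^2<1$, with $\tau_k>0$. Its coordinates are uncorrelated by phase symmetry. Given the other coordinates, $|\zeta_k|^2$ is a unit exponential truncated from above, so its mean is at most one. Thus
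$$\mathbb E[y_iy_i'\mid B,\omega,(y_k)_{k\ne i}]\preceq G_i.\tag{16}$$

As a function of $B$, the density (15) vanishes on the boundary of its domain and decays exponentially. Its gradient in $B$ therefore integrates to zero. Writing $\mathbb E_\omega$ for expectation given $\omega$, we get
$$2\,\mathbb E_\omega\Gamma-\mathbb E_\omega Y'Y=A+(p-n)\mathbb E_\omega B^{-1}.\tag{17}$$
All terms are integrable over $\omega$, because $A+Y'Y\preceq I$, $qB^{-1}\preceq\Gamma$ and $p-n<q$. By (16) and (17),
$$\mathbb E_\omega Y'Y\preceq\mathbb E_\omega\Gamma\preceq A+(p-n)\mathbb E_\omega B^{-1}.\tag{18}$$
Using $\Gamma\succeq qB^{-1}$ in (18) gives $m\,\mathbb E_\omega B^{-1}\preceq A$. Taking traces and expectations proves the second inequality of (6).

*Step 3: Proof of (5).* Let $n\le p$. If $n=p$, then (18) is already (5). If $n<p$, then $G_i=B^{-1}$ for $i>n$, so (18) gives $\mathbb E_\omega\sum_{r<i\le n}G_i\preceq A$.

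Let $\bar\omega$ be the mean of $\omega_{r+1},\dots,\omega_n$. By convexity in each eigenspace of $B$,
$$\mathbb E_\omega(B-\bar\omega)^{-1}\preceq A/m.$$
The function $t\mapsto t/(1+\bar\omega t)$ is increasing and concave, and it maps $(B-\bar\omega)^{-1}$ to $B^{-1}$. Apply Jensen's inequality to the conditional mean spectral measure of $(B-\bar\omega)^{-1}$ in the $j$th coordinate. This gives
$$\mathbb E_\omega(B^{-1})_{jj}\le\frac{a_j}{m+\bar\omega a_j}=\frac{a_j}m\cdot\frac x{x+a_j},\qquad x=\frac m{\bar\omega}.$$
By the arithmetic–harmonic mean inequality and $R\succeq I$,
$$x\le\sum_{r<i\le n}\omega_i^{-1}\le\operatorname{tr}(X'X)^{-1}\le\operatorname{tr}(Z'Z)^{-1}.$$
The last variable has mean $n/(p-n)$. Jensen's inequality in $x$, together with (18), yields
$$L_j\le1+\frac{p-n}m\cdot\frac n{n+(p-n)a_j},$$
which rearranges to (5).

*Step 4: A scaling identity.* Now let $n,p>r$ be arbitrary. For $r<i\le N$, the product of $\omega_i$ and (15) vanishes at both ends of the range of $\omega_i$, so its derivative in $\omega_i$ integrates to zero. We sum these identities over $i$.

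With $\nu=N-r$, the last two products in (15) are jointly homogeneous of degree $\nu|n-p|+\nu(\nu-1)=mq-\nu$. Hence
$$mq=\mathbb E\sum_{i=r+1}^p\omega_i(1+e_i),\qquad e_i=2\operatorname{tr}G_i-\mathbb E\big[\|y_i\|^2\mid B,\omega\big].\tag{19}$$

*Step 5: The $e_i$ are ordered like the $\omega_i$.* In this step, expectations are conditional on $(B,\omega)$. The density of $Y$ is then $\exp(\sum_i\omega_i\|y_i\|^2)$ times a function of $Y'Y$. For $i\ne k$, the rotation
$$(y_i,y_k)\mapsto(y_i\cos t+y_k\sin t,\ -y_i\sin t+y_k\cos t)$$
preserves Lebesgue measure and $Y'Y$. Make this change of variables in the integral for $\mathbb E\operatorname{Re}y_i'y_k$ and differentiate at $t=0$. We obtain
$$\mathbb E\|y_i\|^2-\mathbb E\|y_k\|^2=2(\omega_i-\omega_k)\,\mathbb E(\operatorname{Re}y_i'y_k)^2.$$
Since $G_i-G_k=(\omega_i-\omega_k)G_iG_k$, it follows that
$$e_i-e_k=2(\omega_i-\omega_k)\big[\operatorname{tr}G_iG_k-\mathbb E(\operatorname{Re}y_i'y_k)^2\big].$$
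The bracket is nonnegative, because two applications of (16) give $\mathbb E|y_i'y_k|^2\le\operatorname{tr}G_iG_k$.

*Step 6: Conclusion.* Chebyshev's sum inequality now applies to (19). Since $q^{-1}\sum_{i>r}\omega_i=n\hat\sigma^2$ is a function of $\omega$, equation (17) gives
$$mq\ge\mathbb E\Big[n\hat\sigma^2\Big(q+\sum_{i>r}e_i\Big)\Big]=\mathbb E\Big[n\hat\sigma^2\big(q+\operatorname{tr}A+(p-n)\operatorname{tr}B^{-1}\big)\Big].$$
As $q+\operatorname{tr}A=\operatorname{tr}R^{-1}$, this is the first inequality of (6). ∎
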